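# How Long Must the History Stay Secret? Embargoes and Blinding for Algorithmic Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner can learn a confounded treatment effect by using its recommendations as instruments, provided that it knows something the agents do not. Existing mechanisms secure this advantage by never releasing the history. We ask how long the history has to be withheld. Suppose that a fraction $\kappa$ of the agents can be persuaded by evidence, and that each record becomes public after $b$ rounds. We show that the critical embargo is of order $\kappa^{-2}$, the length of the entire trial. If $b\gg\kappa^{-2}$, the planner identifies the better action within $b$ rounds. If $b\ll\kappa^{-2}$, no recommendation policy improves on observational data in polynomially many rounds, although both actions are sampled at a constant rate. If $b\le\kappa^{-2+\gamma}$ for a fixed $\gamma>0$, any fixed improvement takes $e^{\Omega(1/\kappa)}$ rounds. We then show that secrecy of the recommendations can replace secrecy of the data. If past recommendations stay blinded, then after a constant initial embargo the planner can publish every action and outcome immediately and still learn in $\tilde O(\kappa^{-2})$ rounds, which is optimal up to logarithmic factors.

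## 1 Introduction

When people choose their own treatment, comparing treated and untreated outcomes confuses the effect of the treatment with differences between the groups. Ngo, Stapleton, Syrgkanis and Wu (2021) showed that a planner can overcome this bias without compelling anyone. The planner maps the history of the trial to a random recommendation. Bayesian agents respond to it because it carries information, and so it serves as an instrumental variable (IV).

Their agents never see the history. Ngo et al. list this as an ethical cost of the approach, and it is also a practical one, since trials, registries and platforms are often expected to release their records. It is not obvious that release should hurt. Both actions continue to be sampled whatever is disclosed. Moreover, each publication changes how many agents take the treatment, so the date of arrival is itself an instrument.

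In this paper, we study a planner who may send arbitrary private messages but must publish each record after an *embargo* of $b$ rounds. The population consists of always-takers, never-takers, and a fraction $\kappa$ of persuadable agents with heterogeneous priors. We determine the order of the embargo that is needed to identify the better action.

**Long embargoes.** In Section 3, we check that an embargo of order $\kappa^{-2}$ suffices. Under a mild condition it suffices even without recommendations, because a single public release then acts as an instrument.

**Short embargoes.** Section 4 contains our main result, a matching lower bound for every policy and every smooth prior in our model. With $b=o(\kappa^{-2})$, polynomially many rounds are asymptotically worth no more than observational data. With $b\le\kappa^{-2+\gamma}$, exponentially many rounds are needed. For each fixed target accuracy, records must therefore be withheld for a constant fraction of the time that a fully secret trial would take.

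**Blinding.** In Section 5, we show that the lower bound disappears if the public record omits the recommendations. The planner starts from one secret bit whose correlation with the effect is of order $\kappa$, and repeatedly doubles that correlation while publishing all actions and outcomes.

### 1.1 Related Work

Our model adapts that of Ngo et al. (2021), whose IV estimate has error of order $1/(p_c\sqrt n)$ when a fraction $p_c$ of agents comply. Algorithm 1 is a variant of their first mechanism and serves only as a benchmark. Kallus (2018) treats recommendations as instruments under static compliance. The three strata with binary outcomes follow Imbens and Rubin (1997).

Incentivized exploration rests on information asymmetry (Kremer et al., 2014; Mansour et al., 2015). Several papers weaken that asymmetry. Agents may see their neighbors (Bahar et al., 2016), fixed subhistories (Immorlica et al., 2020), outside signals (Chakarov et al., 2026), or everything (Banihashem et al., 2023). Koh and Li (2026) show that initial silence followed by full disclosure can restore approximate efficiency. In these works the danger is that some action is sampled too rarely. That never happens here, and the obstacle is identification.

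The closest ideas come from work on incomplete learning. Smith and Sørensen (2000) showed that a confounding belief can attract the public belief, because a martingale with multiplicative steps tends to shrink. We borrow this idea. Related failures occur in adaptive control and pricing (Lai and Robbins, 1982; Harrison et al., 2012). Kaji, Kandori and Yamamoto (2026) establish them for a correctly specified linear model with a Gaussian prior, even under optimal decisions. Wang (2021) shows that confounding beliefs generically vanish when they must solve two equations at once. Our setting also has two equations, one for each action, so we cannot rely on an exactly uninformative belief. We instead bound the time needed to escape an approximate and moving one. The bound holds against a planner who designs messages in order to escape, and it locates the delay at which the trap breaks. We are not aware of an earlier bound of this kind.

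## 2 Treatment-Control Model with an Embargo

In each round $t=1,\dots,T$, an agent arrives with an independent private type $u_t\in[0,1]$. She receives a message $z_t$, chooses control or treatment, $x_t\in\{0,1\}$, and obtains a reward $y_t\in\{0,1\}$.

The type is $0$ (a *never-taker*) with probability $p_0$ and $1$ (an *always-taker*) with probability $p_1$, where $p_0,p_1\ge p_{\min}>0$. With the remaining probability $\kappa$, the agent is *persuadable*. Her type then has a fixed density on $(0,1)$ that is bounded above and away from zero.

The unknown state is $\omega=(\theta,g,\mu)$, where $0<\tau\le|\theta|\le\frac14$, $g\in[\frac14,\frac34]$, and $\mu=(\mu_0,\mu_1)\in\square:=[\frac14,\frac34]^2$. Rewards are drawn independently with mean
$$\theta x_t+g^{(u_t)},\qquad g^{(0)}=\mu_0,\quad g^{(1)}=\mu_1-\theta,\quad g^{(u)}=g\ \text{ for }0<u<1.$$
Thus $\mu$ lists the mean rewards of never-takers and always-takers.

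**History and recommendation policy.** Let $o_t=(x_t,y_t)$, and let $H_t=(z_s,o_s)_{s\le t}$ be the history, which is empty for $t\le0$. The planner commits to a policy that maps $H_{t-1}$ to a random message $z_t$ in any countable set. Under an *embargo* $b\ge1$, agent $t$ sees $H_{t-b}$ and $z_t$. The case $b=1$ is real-time disclosure, and $b\ge T$ is the information structure of Ngo et al. A longer embargo can simulate a shorter one, since records can be included in messages.

**Beliefs, incentives, and action choices.** Fix a reference prior $\mathcal P$ on states. Type $u$ has the prior
$$\mathcal P^{(u)}=u\,\mathcal P(\cdot\mid\theta>0)+(1-u)\,\mathcal P(\cdot\mid\theta<0).$$
Each agent knows the model, the policy and her round. She takes the treatment exactly when her posterior mean of $\theta$ is positive.

**Assumption 2.1 (Smooth prior).** $\mathcal P$ gives positive probability to both signs of $\theta$. Given $(\theta,g)$, the vector $\mu$ has a density $f$ on $\square$ whose logarithm is Lipschitz in $\mu$, uniformly in $(\theta,g)$.

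For example, $f$ may be a Gaussian truncated to $\square$ whose mean is an affine function of $(\theta,g)$. The assumption holds throughout. Positive constants $C,c$ may change from line to line. They may depend on $\mathcal P$, $\tau$, $p_{\min}$ and the type density, but never on $\kappa$, $b$, $T$ or the policy.

**Loss.** Let $I=\mathbf 1\{\theta>0\}$. The loss of a decision $a\in\{0,1\}$ is its expected regret, $\mathbb E_{\mathcal P}[|\theta|\mathbf 1\{a\ne I\}]$. Let $R_{\rm obs}$ be the smallest loss of a decision that depends only on $\mu$. As $\kappa\to0$, this is what an unlimited observational study achieves.

### 2.1 Beliefs as Instruments

From now on, $\mathbb E$ and $\Pr$ refer to the prior proportional to $|\theta|\,d\mathcal P$. The loss of $a$ is then $\mathbb E_{\mathcal P}|\theta|\cdot\Pr[a\ne I]$. Define the planner's belief, the belief given agent $t$'s information, and the observational belief:
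$$M_t=\mathbb E[I\mid H_t],\qquad N_t=\mathbb E[I\mid H_{t-b},z_t],\qquad m=m(\mu)=\mathbb E[I\mid\mu].$$
By Assumption 2.1, $f$ is bounded above and below. Hence $m(\cdot)$ is Lipschitz with values in $[3m_0,1-3m_0]$ for some $m_0>0$, and
$$R_{\rm obs}=\mathbb E_{\mathcal P}|\theta|\cdot\mathbb E\min(m,1-m)>0.$$

By Bayes' rule, type $u$ takes the treatment exactly when
$$uN_t/\mathcal P(\theta>0)>(1-u)(1-N_t)/\mathcal P(\theta<0).$$
The fraction of persuadable types who take it is therefore $q_t=F(N_t)$. Here $F$ is an increasing bijection of $[0,1]$, and both $F$ and $F^{-1}$ are $L$-Lipschitz for some constant $L$.

Given $\omega$, $H_{t-1}$ and $z_t$, the observation $o_t$ has law $\nu(\cdot;q_t)$, where
$$\nu(1,1;q)=p_1\mu_1+\kappa q(g+\theta),\qquad \nu(0,1;q)=p_0\mu_0+\kappa(1-q)g,$$
and treatment has total probability $p_1+\kappa q$. For a function $d=d_\omega$ with $|d|\le1$, we have
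$$\nu(o;q)=\nu(o;0)+\kappa q\,d(o)\ge p_{\min}/4,\qquad d(0,1)+d(1,1)=\theta.\tag{1}$$
The last identity underlies IV estimation: the mean reward changes by $\theta$ times the change in take-up. Also, if $N=\mathbb E[I\mid\mathcal G]$ for a $\sigma$-field $\mathcal G$, then $|\theta|\ge\tau$ gives
$$\operatorname{Cov}(I,\theta\mid\mathcal G)\ge2\tau N(1-N).\tag{2}$$

**Lemma 2.2 (Early beliefs are observational).** Under any policy, if $1\le s\le t$ and $\sigma(H_s)\subseteq\mathcal G\subseteq\sigma(H_t)$, then
$$\mathbb E\big|\mathbb E[I\mid\mathcal G]-m\big|\le C(s^{-1/2}+\kappa\sqrt t).$$

*Proof Sketch.* See Appendix B for the full proof. Removing the persuadable agents changes the law of $H_t$ by $O(\kappa\sqrt t)$ in total variation. ∎

In particular, beating $R_{\rm obs}$ by a fixed amount takes $\Omega(\kappa^{-2})$ rounds, whatever the agents are shown.

## 3 Learning with a Long Embargo

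We first assume that $m$ is not almost surely constant, so that observational data say something about the sign of $\theta$. This plays the role of the positive-probability event in the first mechanism of Ngo et al.

> **Algorithm 1: Recommending under an embargo**
>
> **Input:** embargo $b$ and a constant $n_0\le b/2$.
>
> 1. Send no message for $n_0$ rounds. Set $a^*=\mathbf 1\{M_{n_0}>M_0\}$ and $\bar z=\frac14+\frac12a^*$.
> 2. In rounds $n_0<t\le b$, send independent recommendations $z_t\sim\mathrm{Bernoulli}(\bar z)$.
> 3. Let $U_0$ be the average of $(z_t-\bar z)y_t$ over these rounds. Return $\mathbf 1\{U_0>0\}$.

**Theorem 3.1 (A long embargo suffices).** Suppose $m$ is not constant. For a suitable constant $n_0$ and all small enough $\kappa$, Algorithm 1 has loss at most $Ce^{-c\kappa^2b}$. With $b=\lceil C\kappa^{-2}\log T\rceil$ and full disclosure afterwards, the persuadable agents have total expected regret $O(\kappa^{-1}\log T)$.

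A slightly stronger condition makes recommendations unnecessary.

**Theorem 3.2 (One release suffices).** Suppose $\Pr[m=M_0]=0$. Show nothing to the first $b$ agents, and show $H_b$ to the next $b$. The smallest loss of a decision based on $H_{2b}$ tends to zero as $\kappa\to0$ and $\kappa^2b\to\infty$.

*Proof Sketch.* See Appendix B for both proofs. In the first case the recommendation shifts take-up by order $\kappa$. In the second case the release does. ∎

## 4 Short Embargoes Prevent Learning

We now show that the scale $\kappa^{-2}$ cannot be improved, even by a planner who knows all the priors.

**Theorem 4.1 (Lower bound for every policy).** Fix $\varepsilon>0$, $\gamma\in(0,1]$ and $n\ge1$. There is $c>0$, depending also on these parameters, with the following property. Suppose that either

- **(a)** $b\le c\kappa^{-2}$ and $T\le\kappa^{-n}$, or
- **(b)** $\kappa\le c$, $b\le\kappa^{-2+\gamma}$ and $T\le e^{c/\kappa}$.

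Then, under every policy with embargo $b$, every decision based on $H_T$ has loss at least $R_{\rm obs}-\varepsilon$. The persuadable agents have total expected regret at least $(R_{\rm obs}-\varepsilon)\kappa T$.

*Proof Sketch.* See Appendix C for the full proof. Let $\bar q_t$ be the average of $q_1,\dots,q_t$, and call $F^{-1}(\bar q_t)$ the *anchor*. After many rounds, the two signs of $\theta$ predict the same observations at take-up $\bar q_t$, up to an error $O(1/t)$. A new observation therefore moves the belief by $O(\kappa|q_t-\bar q_{t-1}|+1/t)$.

Let $Y$ be the belief minus the anchor. During one embargo, $Y$ changes by only about $\kappa\sqrt b\,|Y|$. This also bounds what the planner knows privately, and hence what its messages can achieve. So $Y$ behaves like a martingale with small multiplicative steps. The second moment of such a process grows quickly, but the process rarely changes sign, so its first absolute moment hardly grows. The $O(1/t)$ errors add $O(\kappa/t)$ per round to that moment, for a total of $O(\kappa\log T)$. ∎

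When $m$ is not constant, Theorems 3.1 and 4.1 answer our question. Fix a target loss in $(0,R_{\rm obs})$ and a horizon $\kappa^{-n}$ with $n>2$. The shortest embargo under which the target can be reached is $\Theta(\kappa^{-2})$.

## 5 Overcoming a Short Embargo by Blinding

The history in Theorem 4.1 includes past messages. Suppose now that they are *blinded*: agent $t$ sees only $z_t$ and $O_{t-b}$, where $O_t=(o_s)_{s\le t}$.

For $b=1$ this changes nothing. Indeed, if $q_1,\dots,q_{t-1}$ are functions of $O_{t-1}$, then so is $M_{t-1}$. Hence $N_t=M_{t-1}$ for all $t$ by induction. A constant embargo, however, gives the planner a small secret that it can amplify.

Let $\ell=\log(1/\kappa)$, $\lambda=\ell^{-3}$ and $n_*=\lceil\ell^{12}\kappa^{-2}\rceil$. Let $q^0$ and $q^1$ be the values of $q_t$ under the two recommendations of Algorithm 1, and put
$$s_j=2^j\cdot\tfrac3{16}\kappa(q^1-q^0),\qquad\Lambda_j=(\ell s_{j+1})^2.$$
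When agent $t$ receives $z_t\in\{\pm1\}$, let $w_t$ be the difference between the values of $\kappa q_t$ at $z_t=1$ and $z_t=-1$. It is a function of $O_{t-1}$. Set $w_t=0$ when no recommendation is sent.

> **Algorithm 2: Amplifying a blinded instrument**
>
> Run Algorithm 1 to obtain $U_0$. Then publish $O_b$, and publish each later $o_t$ immediately. For phases $j=0,1,\dots$, each of $n_*$ rounds:
>
> 1. Draw a secret bit $h\in\{\pm1\}$ whose mean is $U_j$ clipped to $[-1,1]$.
> 2. Send independent recommendations $z_t\in\{\pm1\}$ with mean $\lambda h$ until the phase total $V=\sum_tw_t^2$ reaches $\Lambda_j$. Send nothing for the rest of the phase.
> 3. If $V<\Lambda_j$ when the phase ends, return the best decision given the public record.
> 4. Otherwise, summing over the phase, set $U_{j+1}=\dfrac{2s_{j+1}}{(1-\lambda^2)\Lambda_j}\sum_tw_t(z_t-\lambda h)y_t$.
> 5. If $s_{j+1}>\frac12$, return $\mathbf 1\{U_{j+1}>0\}$.

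**Theorem 5.1 (Blinding replaces the embargo).** Suppose $m$ is not constant, $b\ge2n_0$, and $\kappa$ is small enough. Algorithm 2 stops within $b+C\kappa^{-2}\log^{13}(1/\kappa)$ rounds and has loss at most
$$C\left(b^{-1/2}+\frac1{\log(1/\kappa)}\right).$$

*Proof Sketch.* See Appendix D for the full proof. Given the state and the public record, the bit of phase $j$ has mean close to $s_j\theta$. Unless the public already knows the sign of $\theta$, hints about this bit move take-up. The planner uses the resulting instrument to make a bit that is twice as informative. Actions leak little about the bit, because its effect on take-up is smaller than that of a recommendation by the factor $\lambda$. ∎

## 6 Conclusion

Algorithmic instruments require an embargo of the same order as the trial itself, unless the recommendations are blinded. With blinding, a constant embargo costs only logarithmic factors in the number of rounds.

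**Ethical Considerations around Disclosure.** In this model, a rule requiring prompt release of the complete record prevents both the planner and later agents from learning which action is better. A rule that exempts past recommendations allows almost immediate release of all actions and outcomes. The planner then still knows more than the agents, so concerns about autonomy remain.

**Future Work.** We assume binary rewards, permanent always-takers and never-takers, and priors that differ only in the probability that the treatment helps. Our lower bound does not cover richer disagreement or several treatments. We also do not know whether the exponent $1/\kappa$ in Theorem 4.1(b) is tight, and we have not optimized the logarithms in Theorem 5.1.

## A Theorems and Lemmas

We use two standard facts about martingale differences $X_1,\dots,X_n$.

- **Burkholder's inequality** (Burkholder, 1973). For $r\ge2$,
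$$\Big\|\max_{j\le n}\Big|\sum_{i\le j}X_i\Big|\Big\|_r\le C_r\sqrt n\,\Big(\frac1n\sum_i\mathbb E|X_i|^r\Big)^{1/r}.$$
- **The Azuma–Hoeffding inequality.** If $|X_i|\le c_i$ for predictable $c_i$ with $\sum_i c_i^2\le\Lambda$, then $\Pr[|\sum_iX_i|\ge v]\le2e^{-v^2/(2\Lambda)}$.

We also use the updating formula for a sample covariance, in which bars denote running averages:
$$\sum_{s\le t}(a_s-\bar a_t)c_s=\sum_{s=2}^t\Big(1-\frac1s\Big)(a_s-\bar a_{s-1})(c_s-\bar c_{s-1}).\tag{3}$$

**Lemma A.1.** Let $r\ge3$, $\alpha\in[\frac34,1)$ and $\eta>0$. Put $\Psi(Y)=(|Y|^r+\eta^r)^{1/r}$ and $\varphi(Y)=\Psi(Y)^\alpha$. For all real $Y,v$ and all $\sigma\ge0$, writing $\Psi=\Psi(Y)$,
$$\begin{aligned}(|Y+v|^r+\sigma^r+\eta^r)^{\alpha/r}\le{}&\Psi^\alpha+\varphi'(Y)v-c(1-\alpha)\Psi^{\alpha-2}v^2\,\mathbf 1\{|Y|\ge\eta\}\\&+C\eta^\alpha\Psi^{-2}v^2+C\Psi^{\alpha-r}(|v|^r+\sigma^r),\end{aligned}$$
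where $C,c$ depend only on $r$.

*Proof.* By homogeneity, assume $\Psi=1$. Then $\eta\le1$ and $|\varphi'(Y)|\le1$. If $|v|>\frac14$, the left side is at most $2+|v|+\sigma^r$, and the last term on the right suffices.

Suppose $|v|\le\frac14$. For $w$ between $Y$ and $Y+v$, we have $\Psi(w)\in[\frac34,\frac54]$ and
$$\varphi''(w)=\alpha\Psi(w)^{\alpha-2r}|w|^{r-2}\big[(r-1)\eta^r-(1-\alpha)|w|^r\big].$$
Here $\eta^r\le\eta^\alpha$, and $|Y|\ge\eta$ implies $|w|\ge2^{-1/r}-\frac14\ge\frac12$. Taylor's theorem gives the claim for $\sigma=0$. By concavity of $w\mapsto w^{\alpha/r}$, including $\sigma$ adds at most $C\sigma^r$. ∎

## B Missing Proofs for Sections 2 and 3

Let $\xi_s(o)=\mathbf 1\{o_s=o\}-\nu(o;q_s)$. These are bounded martingale differences for the filtration $\sigma(\omega,H_s,z_{s+1})$. For vectors, $|\cdot|$ denotes the maximum norm. Let $\hat\mu_{t,x}$ be the frequency of $(x,1)$ among the first $t$ observations, divided by $p_x$. Then
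$$|\hat\mu_t-\mu|\le(\kappa+|\bar\xi_t|)/p_{\min}.\tag{4}$$
Extend $m(\cdot)$ to a Lipschitz function from $\mathbb R^2$ to $[0,1]$.

**Proof of Lemma 2.2.** By (4), $\mathbb E|m(\hat\mu_s)-m|\le C(\kappa+s^{-1/2})$. Let $Z$ be the sign of $\mathbb E[I\mid\mathcal G]-m(\hat\mu_s)$. It is $\mathcal G$-measurable, so
$$\mathbb E\big|\mathbb E[I\mid\mathcal G]-m\big|\le\mathbb E[Z(I-m)]+C(\kappa+s^{-1/2}).\tag{5}$$
Consider a second law with the same prior and message rules, under which each observation equals $(x,y)$ with probability $p_x\mu_x^y(1-\mu_x)^{1-y}/(p_0+p_1)$. Under this law, $I$ and $H_t$ are independent given $\mu$, so $Z(I-m)$ has mean zero.

The observation probabilities under the two laws are bounded below and differ by $O(\kappa)$. The chain rule bounds the Kullback–Leibler divergence over $t$ rounds by $C\kappa^2t$. Pinsker's inequality then gives $\mathbb E[Z(I-m)]\le C\kappa\sqrt t$. ∎

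**Proof of Theorem 3.1.** By Lemma 2.2, for a large constant $n_0$ and small $\kappa$,
$$\operatorname{Cov}(I,a^*)=\tfrac12\mathbb E|M_{n_0}-M_0|\ge\tfrac14\mathbb E|m-M_0|>0.$$
An agent in round $n_0<t\le b$ sees only $z_t$. The two values of $N_t$ differ by $\operatorname{Cov}(I,z_t)/\operatorname{Var}(z_t)\ge2\operatorname{Cov}(I,a^*)$. Hence the corresponding values $q^1,q^0$ of $q_t$ satisfy $s_0:=\frac3{16}\kappa(q^1-q^0)\ge c\kappa$.

Given $\omega$ and $H_{n_0}$, the terms of $U_0$ are independent and bounded. By (1), their mean is $s_0\theta$. The Azuma–Hoeffding inequality gives the loss bound.

Under full disclosure after round $b$, a persuadable agent errs with probability
$$\mathbb E|F(N_t)-I|\le L\,\mathbb E|N_t-I|\le2L\,\mathbb E\min(N_t,1-N_t)\le Ce^{-c\kappa^2b}.$$
The total regret is at most $\kappa b+C\kappa Te^{-c\kappa^2b}$, which gives the second claim. ∎

**Proof of Theorem 3.2.** In the first $b$ rounds, $q_t=F(M_0)$. So the law of $H_b$ depends on $\omega$ only through $\mu'$, where $\mu'_x=\nu(x,1;F(M_0))/p_x$.

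Given $(\theta,g)$, the vector $\mu'$ is a translate of $\mu$ by $O(\kappa)$. Since $f$ is bounded and Lipschitz on $\square$, the laws of $(I,\mu')$ and $(I,\mu)$ are within $C\kappa$ in total variation. Generating $H_b$ from both by the same kernel shows that $|\mathbb E[Z(I-m(\mu'))]|\le C\kappa$ for every function $Z$ of $H_b$ with $|Z|\le1$. Thus (5) gives $\mathbb E|M_b-m|\le C(\kappa+b^{-1/2})$.

Let $G$ be the average reward of the second batch minus that of the first. By (1), $G$ equals $\kappa\theta(F(M_b)-F(M_0))$ plus noise with second moment at most $1/b$. For every $v>0$, the decision $\mathbf 1\{G(M_b-M_0)>0\}$ therefore errs with probability at most
$$\Pr[|m-M_0|\le2v]+\frac{C(\kappa+b^{-1/2})}v+\frac C{v^2\kappa^2b}.$$
Take the stated limit, and then let $v\to0$. ∎

## C Missing Proofs for Section 4

Fix $r\ge3$ and a small $\zeta>0$. In this appendix, constants may depend on both. Extend the policy past round $T$ by empty messages, and put $\delta=\kappa\sqrt b$.

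**Proposition C.1.** There are constants $C_0,C_1,C,c,\delta_0>0$, with $C_0$ independent of $\zeta$ and $r$, such that the following holds. If $b\ge1/\kappa$, $\delta\le\delta_0$ and $T\ge2$, then every possibly randomized decision $a$ based on $H_T$ satisfies
$$\Pr[a\ne I]\ge\mathbb E\min(m,1-m)-C_0\zeta-C\sqrt\Theta,\qquad\Theta:=\delta^c+\kappa\,T^{C_1\delta^{r-2}}\log T.$$

**Proof of Theorem 4.1.** Choose $\zeta$ with $C_0\zeta\le\varepsilon/2$. Recall that we may increase $b$.

In case (a), replace $b$ by $\max(b,\lceil1/\kappa\rceil)$ and take $r=3$. Both $\kappa$ and $\delta$ tend to zero with the constant $c$ of the theorem. Once $C_1\delta n\le\frac12$, the second term of $\Theta$ is at most $n\sqrt\kappa\log(1/\kappa)$.

In case (b), take $b=\lceil\kappa^{-2+\gamma}\rceil$ and $r=2+2/\gamma$. Then $\delta^{r-2}\le C\kappa$, so the second term of $\Theta$ is at most $ce^{Cc}$.

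In both cases, $C\sqrt\Theta\le\varepsilon/2$ when $c$ is small enough. The regret bound follows because a persuadable agent's action is a function of $(H_{t-b},z_t)$ and an independent type. ∎

The rest of this appendix proves Proposition C.1.

### C.1 The Information in One Observation

Let $D_1=0$ and $D_t=q_t-\bar q_{t-1}$ for $t\ge2$, so that $\bar q_t-\bar q_{t-1}=D_t/t$. Define
$$J_t=\kappa^2\sum_{s\le t}D_s^2,\qquad S_t(o)=\kappa\sum_{s\le t}(q_s-\bar q_t)\mathbf 1\{o_s=o\},$$
$$B_t=\Pr[\operatorname{dist}(\mu,\partial\square)<\zeta\mid H_t],\qquad e_t=\max_o\big|\operatorname{Cov}(I,\nu(o;\bar q_t)\mid H_t)\big|.$$
The quantity $J_t$ measures the total strength of the instrument so far. The quantity $e_t$ measures how much the two signs of $\theta$ disagree about observations at the average take-up. By (1) and (3), we have $\kappa^2\sum_{s\le t}(q_s-\bar q_t)^2\le J_t$ and
$$S_t=\sum_{s=2}^t\Big(1-\frac1s\Big)\kappa D_s\big(\kappa D_s\,d+\xi_s-\bar\xi_{s-1}\big).\tag{6}$$

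**Lemma C.2.** If each action was taken at least $n\ge1$ times by round $t$, then
$$e_t\le C(1+|S_t|+J_t)/n+B_t.$$

*Proof.* We integrate by parts, as in the proof of the van Trees inequality (see Gill and Levit, 1995). Messages depend on $\omega$ only through the history. So the posterior is proportional to the prior times $e^{\mathcal L}$, where $\mathcal L=\sum_{s\le t}\log\nu(o_s;q_s)$.

Fix an action $x$, and let $\partial$ denote the derivative in $\mu_x$. Put $\nu_y=\nu(x,y;\bar q_t)$. The sum $P=\nu_0+\nu_1$ does not depend on $\omega$. Let $n_{xy}$ count the observations $(x,y)$, and let $n_{x\bullet}=n_{x0}+n_{x1}$. By (1), uniformly in $\omega$,
$$\frac1{\nu(o;q_s)}=\frac1{\nu(o;\bar q_t)}-\frac{\kappa(q_s-\bar q_t)d(o)}{\nu(o;\bar q_t)^2}+O\big(\kappa^2(q_s-\bar q_t)^2\big).$$
Summing over the observations gives
$$\partial\mathcal L=p_x\frac{n_{x1}P-n_{x\bullet}\nu_1}{\nu_0\nu_1}+O(|S_t|+J_t).$$

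Let $\chi=\min(1,\operatorname{dist}(\mu,\partial\square)/\zeta)$ and $G=(I-M_t)\chi\nu_0\nu_1$. As a function of $\mu$, $G$ is bounded, is $C$-Lipschitz, and vanishes on $\partial\square$. Therefore
$$\mathbb E[G\,\partial\mathcal L\mid H_t]=-\mathbb E[\partial G+G\,\partial\log f\mid H_t]=O(1).$$
It follows that
$$\big|\mathbb E[(I-M_t)\,\chi\,(n_{x1}P/n_{x\bullet}-\nu_1)\mid H_t]\big|\le C(1+|S_t|+J_t)/n.$$
Removing $\chi$ changes this expectation by at most $B_t$ and turns it into $-\operatorname{Cov}(I,\nu_1\mid H_t)$. Since $\nu_0=P-\nu_1$, the same bound holds for $\nu_0$. ∎

By Bayes' rule, $M_t-M_{t-1}$ is the posterior covariance of $I$ with $\nu(o_t;q_t)$, divided by the posterior mean of $\nu(o_t;q_t)$. Here the posterior is given $H_{t-1}$, with $o_t$ and $q_t$ held fixed. So (1) yields
$$|M_t-M_{t-1}|\le C(\kappa|D_t|+e_{t-1}).\tag{7}$$

For a converse, let $v_t=\mathbb E[(M_t-M_{t-1})^2\mid H_{t-1},z_t]$. We have
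$$\mathbb E[(M_t-M_{t-1})y_t\mid H_{t-1},z_t]=\operatorname{Cov}(I,y_t\mid H_{t-1},z_t).$$
By (1), this is within $2e_{t-1}$ of $\kappa D_t\operatorname{Cov}(I,\theta\mid H_{t-1})$. The Cauchy–Schwarz inequality and (2) give
$$2\tau M_{t-1}(1-M_{t-1})\,\kappa|D_t|\le\sqrt{v_t}+2e_{t-1}.\tag{8}$$

### C.2 One Embargo Period

Let $t_0=\lceil\sqrt\delta/\kappa^2\rceil$ and $t_k=t_0+kb$. *Block* $k$ consists of the rounds $t_k<t\le t_{k+1}$. Our hypotheses give $\kappa\le\delta^2$ and $b/t_0\le\delta^{3/2}$. Write $\mathbb E_k$ for expectation given $H_{t_k}$, and $\|X\|_{(k)}=(\mathbb E_k|X|^r)^{1/r}$. Define
$$A_k=F^{-1}(\bar q_{t_k}),\qquad Y_k=M_{t_k}-A_k,\qquad\Delta_k=M_{t_{k+1}}-M_{t_k},\qquad\eta_k=\frac1{\kappa t_k},$$
$$\sigma_k^r=\frac1b\sum_{t\in\text{block }k}\mathbb E_k|N_t-M_{t_k}|^r,\qquad\Phi_k=(|Y_k|^r+\sigma_k^r+\eta_k^r)^{1/r}.$$
The term $\sigma_k$ accounts for the effect of the delay and of the planner's messages.

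Let $\Xi=\sup_{t\ge t_0}|\bar\xi_t|$. Call $k$ *good* if the following conditions on $H_{t_k}$ hold:

- **(G1)** $M_{t_k}\in[2m_0,1-2m_0]$.
- **(G2)** $\|\Xi\|_{(k)}\le\kappa/\sqrt\delta$.
- **(G3)** $B_{t_k}\le t_k^{-r}$.
- **(G4)** $J_{t_k}\le1$ and $|S_{t_k}|\le1$.

**Lemma C.3.** If $k$ is good and $\delta_0$ is small enough, then
$$\|\Delta_k\|_{(k)}+\|\sigma_{k+1}\|_{(k)}\le C\delta\Phi_k,\tag{9}$$
$$\frac1b\sum_{t\in\text{block }k}\|D_t\|_{(k)}\le C\Phi_k,\qquad\|A_{k+1}-A_k\|_{(k)}\le C\frac b{t_k}\Phi_k,\tag{10}$$
$$\mathbb E_k[J_{t_{k+1}}-J_{t_k}]\le C\,\mathbb E_k\Delta_k^2+C\delta^2\eta_k^2.\tag{11}$$

*Proof.* Let $t_k\le t\le t_{k+2}$. We first bound $e_t$.

Each action was taken at least $(p_{\min}-2\Xi)t_k$ times by round $t_k$. These counts are determined by $H_{t_k}$, so (G2) shows that they are at least $p_{\min}t_k/2$. Next, $J_t\le1+2\delta^2$ and $\mathbb E_kB_t^r\le\mathbb E_kB_t=B_{t_k}\le t_k^{-r}$. By (6), Burkholder's inequality and (G2),
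$$\|S_t-S_{t_k}\|_{(k)}\le C(\delta^2+\delta+b\kappa^2/\sqrt\delta)\le C.$$
Lemma C.2 now gives $\|e_t\|_{(k)}\le C/t_k=C\kappa\eta_k$.

Let $W=\|M_{t_{k+2}}-M_{t_k}\|_{(k)}$. An agent $t$ in block $k+1$ sees $H_{t_k}$, and $z_t$ is independent of $\omega$ given $H_{t-1}$. Therefore
$$N_t-M_{t_k}=\mathbb E[M_{t-1}-M_{t_k}\mid H_{t-b},z_t].$$
Jensen's inequality gives $\|N_t-M_{t_k}\|_{(k)}\le W$. This is where the embargo limits the planner. It follows that $\|\Delta_k\|_{(k)}\le W$ and $\|\sigma_{k+1}\|_{(k)}\le2W$.

For a sequence indexed by blocks $k$ and $k+1$, write $[X]=(\frac1{2b}\sum_t\mathbb E_k|X_t|^r)^{1/r}$. Since $|q_t-\bar q_{t_k}|\le L(|N_t-M_{t_k}|+|Y_k|)$, we have $[q-\bar q_{t_k}]\le C(\Phi_k+W)$. The identity
$$\bar q_t-\bar q_{t_k}=\frac1t\sum_{t_k<s\le t}(q_s-\bar q_{t_k})$$
and the bound $2b\le t_k$ then give $[D]\le C(\Phi_k+W)$. By (7) and Burkholder's inequality,
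$$W\le C\sqrt b\,(\kappa[D]+\kappa\eta_k)\le C\delta(\Phi_k+W).$$
For small $\delta$, this gives $W\le C\delta\Phi_k$ and $[D]\le C\Phi_k$. This proves (9). It also proves (10), since $|A_{k+1}-A_k|\le L\sum_{t\in\text{block }k}|D_t|/t$.

Finally, let $t$ lie in block $k$. If $M_{t-1}\in[m_0,1-m_0]$, we use (8). Otherwise, (G1) gives $|M_{t-1}-M_{t_k}|\ge m_0$. In either case,
$$\kappa^2D_t^2\le C\big(v_t+e_{t-1}^2+\kappa^2(M_{t-1}-M_{t_k})^2\big).$$
Summing over the block and applying $\mathbb E_k$ proves (11). ∎

**Lemma C.4 (Drift).** There is $C_1$ such that, if $k$ is good and $\frac34\le\alpha\le1-C_1\delta^{r-2}$, then
$$\mathbb E_k\Phi_{k+1}^\alpha\le\big(1-c(1-\alpha)\delta^2\big)\Phi_k^\alpha+C(\delta^2+b/t_k)\,\eta_k^\alpha.$$
The constants do not depend on $\alpha$.

*Proof.* Let $X=Y_{k+1}-Y_k=\Delta_k-(A_{k+1}-A_k)$ and $\Psi=(|Y_k|^r+\eta_k^r)^{1/r}$. By Lemma C.3,
$$\|X\|_{(k)}+\|\sigma_{k+1}\|_{(k)}\le C\delta\Phi_k,\qquad|\mathbb E_kX|\le C(b/t_k)\Phi_k.$$
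Let $\beta\in(0,1)$ be a small constant, chosen in Case 3. We choose $\delta_0$ after $\beta$.

*Case 1: $\sigma_k>\beta\Psi$.* Then $\Psi\le(1+\beta^r)^{-1/r}\Phi_k$. Since $\Phi_{k+1}\le\Psi+|X|+\sigma_{k+1}$, we get $\mathbb E_k\Phi_{k+1}\le(1-c)\Phi_k$. Jensen's inequality finishes this case.

In the remaining cases, $\Phi_k\le2\Psi$. Since $\eta_{k+1}\le\eta_k$, Lemma A.1 gives
$$\begin{aligned}\mathbb E_k\Phi_{k+1}^\alpha\le{}&(1+C\delta^r)\Psi^\alpha+\varphi'(Y_k)\,\mathbb E_kX+C\delta^2\eta_k^\alpha\\&-c(1-\alpha)\Psi^{\alpha-2}\,\mathbb E_kX^2\,\mathbf 1\{|Y_k|\ge\eta_k\}.\end{aligned}\tag{12}$$

*Case 2: $\sigma_k\le\beta\Psi$ and $\eta_k>\beta|Y_k|$.* Then $\Phi_k\le C\eta_k$. Since $|\varphi'(Y_k)|\le\Psi^{\alpha-1}$, the right side of (12) is at most $\Phi_k^\alpha+C(\delta^2+b/t_k)\eta_k^\alpha$. The contraction term can be inserted by enlarging $C$, because $\delta^2\Phi_k^\alpha\le C\delta^2\eta_k^\alpha$.

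*Case 3: $\sigma_k\le\beta\Psi$ and $\eta_k\le\beta|Y_k|$.* Suppose $Y_k>0$; the other sign is symmetric. Then $\Psi\le2Y_k$ and $\sigma_k\le2\beta Y_k$. For $t$ in block $k$,
$$q_t-\bar q_{t_k}\ge Y_k/L-L|N_t-M_{t_k}|.\tag{13}$$
The difference quotients of $F^{-1}$ lie in $[1/L,L]$. So for small $\beta$,
$$\mathbb E_k[A_{k+1}-A_k]\ge\frac b{t_{k+1}}\big(Y_k/L^2-L^2\sigma_k\big)\ge0.$$
Hence $\varphi'(Y_k)\mathbb E_kX\le0$.

By (10) and (13), the average of $\mathbb E_kD_t$ over the block is at least
$$Y_k/L-L\sigma_k-C\delta^{3/2}Y_k\ge Y_k/(2L).$$
So Jensen's inequality and (11) give
$$\delta^2Y_k^2/(4L^2)\le C\,\mathbb E_k\Delta_k^2+C\beta^2\delta^2Y_k^2.$$
For small $\beta$, we conclude that $\mathbb E_k\Delta_k^2\ge c\delta^2Y_k^2$. By (10), the anchor moves by at most $C\delta^{3/2}Y_k$ in conditional $L^2$, so $\mathbb E_kX^2\ge c\delta^2\Psi^2$. The right side of (12) is therefore at most
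$$\big(1+C\delta^r-c(1-\alpha)\delta^2\big)\Psi^\alpha+C\delta^2\eta_k^\alpha.$$
For large $C_1$, half of the negative term absorbs $C\delta^r$. Since $\Psi\le\Phi_k$, the claim follows. ∎

### C.3 Proof of Proposition C.1

We may assume $\Theta\le1$ and $C_1\delta^{r-2}\le\frac14$. Let $k^*$ be the first $k$ with $t_k\ge T$. Let $K$ be the first index that is not good, or $k^*$ if that is smaller. Then $K$ is a bounded stopping time.

**Step 1: The potential starts small.** Lemma 2.2 gives $\mathbb E|M_{t_0}-m|\le C\delta^{1/4}$ and
$$\mathbb E|N_t-m|\le C\big((t-b)^{-1/2}+\delta^{1/4}\big)\qquad(b<t\le t_1).$$
Also $|A_0-m|\le L^2t_0^{-1}\sum_{t\le t_0}|N_t-m|$. Hence $\mathbb E|A_0-m|$, $\mathbb E|Y_0|$ and $\mathbb E\sigma_0^r$ are all at most $C\delta^{1/4}$. Since $\eta_0\le\delta^{3/2}$, we obtain $\mathbb E\Phi_0^\alpha\le C\delta^c$ for all $\alpha\in[\frac34,1]$.

**Step 2: The anchor hardly moves.** Let $\vartheta_k=\kappa^2t_k$, so that $\vartheta_k\ge\sqrt\delta$ and $\vartheta_{k+1}-\vartheta_k=\delta^2$. Let $\bar\Phi_k=\mathbb E[\Phi_k^{3/4};K\ge k]$. Since $\kappa\le\delta^2$,
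$$(\delta^2+b/t_k)\eta_k^{3/4}=\delta^2(1+1/\vartheta_k)(\kappa/\vartheta_k)^{3/4}\le C\delta^{5/2}(1+\vartheta_k)^{-3/4}.$$
Lemma C.4 with $\alpha=\frac34$ therefore gives
$$\bar\Phi_{k+1}\le(1-c\delta^2)\bar\Phi_k+C\delta^{5/2}(1+\vartheta_k)^{-3/4}.$$
Iterating, and using $1+\vartheta_k\le(1+\vartheta_j)(1+\delta^2(k-j))$ for $j\le k$, we get
$$\bar\Phi_k\le C\delta^c(1+\vartheta_k)^{-3/4}.$$

By (10) and $|D_t|\le1$, the average of $\mathbb E[|D_t|;K>k]$ over block $k$ is at most $C\bar\Phi_k$. This has two consequences. First, after decreasing $c$ to absorb a factor $\log(1/\delta)$,
$$\mathbb E|A_K-A_0|\le C\sum_k\frac{\delta^2}{\vartheta_k}\bar\Phi_k\le C\delta^c.\tag{14}$$
Second, use Hölder's inequality with exponents $\frac54$ and $5$, together with $\|\bar\xi_t\|_5\le Ct^{-1/2}$. This gives
$$\mathbb E\sum_{t=2}^{t_K}\kappa|D_t||\bar\xi_{t-1}|\le C\kappa\sqrt{t_0}+C\sum_k\delta^2\vartheta_k^{-1/2}\bar\Phi_k^{4/5}\le C\delta^c.\tag{15}$$
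The last sum is bounded as stated because $\frac12+\frac34\cdot\frac45>1$.

**Step 3: The belief stays near the anchor.** Take $\alpha=1-C_1\delta^{r-2}$. Summing Lemma C.4 up to $K$ gives
$$\mathbb E\Phi_K^\alpha\le\mathbb E\Phi_0^\alpha+C\sum_{k<k^*}(\delta^2+b/t_k)\eta_k^\alpha.$$
We have $\sum_k(b/t_k)\eta_k^\alpha\le C\eta_0^\alpha$ and
$$\sum_{k<k^*}\delta^2\eta_k^\alpha=\kappa\sum_{k<k^*}\frac b{t_k}(\kappa t_k)^{1-\alpha}\le C\kappa T^{1-\alpha}\log T.$$
Since $|Y_K|\le1$, we have $|Y_K|\le\Phi_K^\alpha$. Together with Step 1 and (14), this yields
$$\mathbb E|M_{t_K}-m|+\mathbb E|M_{t_K}-M_{t_0}|\le C\Theta.\tag{16}$$

**Step 4: Early stopping is unlikely.** We bound the probability that each condition fails at $K$.

*(G1).* Failure implies $|M_{t_K}-m|\ge m_0$. By (16), this has probability at most $C\Theta$.

*(G2).* Burkholder's inequality on dyadic ranges gives $\|\Xi\|_r\le Ct_0^{-1/2}$. Apply Doob's maximal inequality to the martingale $\mathbb E_k\Xi^r$. It shows that (G2) ever fails with probability at most $C\delta^{r/4}$.

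*(G3).* Let $\mathcal E_t=\{|\hat\mu_t-\mu|>\zeta\}$. For small $\kappa$, (4) gives $\Pr[\mathcal E_t]\le Ce^{-ct}$. Suppose that $\mu$ is at distance at least $3\zeta$ from $\partial\square$ and that $\mathcal E_t$ does not occur. Then $\hat\mu_t$ lies in $\square$ at distance at least $2\zeta$ from $\partial\square$, which implies $B_t\le\Pr[\mathcal E_t\mid H_t]$. By Markov's inequality and the boundedness of $f$, (G3) ever fails with probability at most
$$C_0\zeta+\sum_{t\ge t_0}(1+t^r)Ce^{-ct}\le C_0\zeta+C\delta.$$

*(G4).* By (11), orthogonality of martingale increments, and (16),
$$\mathbb EJ_{t_K}\le\kappa^2t_0+C\,\mathbb E(M_{t_K}-M_{t_0})^2+C/t_0\le C\Theta.$$
Now stop (6) at $t_K$. Its three terms have expected sizes at most $\mathbb EJ_{t_K}$, $C(\mathbb EJ_{t_K})^{1/2}$ and, by (15), $C\delta^c$. So (G4) fails at $K$ with probability at most $C\sqrt\Theta$.

Hence $\Pr[K<k^*]\le C_0\zeta+C\sqrt\Theta$. With (16), we obtain
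$$\mathbb E|M_{t_{k^*}}-m|\le C_0\zeta+C\sqrt\Theta.$$
Since $t_{k^*}\ge T$, every decision based on $H_T$ errs with probability at least $\mathbb E\min(M_{t_{k^*}},1-M_{t_{k^*}})$. The proposition follows. ∎

## D Missing Proofs for Section 5

**Proof of Theorem 5.1.** Since $s_0\ge c\kappa$, there are at most $C\ell$ phases. This bounds the number of rounds.

Whether a phase is reached is determined by the public record. Within phase $j$, let $\psi_t=\mathbb E[h\mid\omega,O_t]$, and let $t'$ be the round just before the phase begins. We will show that
$$\mathbb E\big[|\psi_{t'}-s_j\theta|;\ \text{phase }j\text{ is reached}\big]\le\rho_js_j,\tag{17}$$
where $\rho_0=Cb^{-1/2}$ and $\rho_j=C\lambda$ for $j\ge1$.

**Step 1: The first bit.** Given $\omega$ and $O_b$, the recommendations of Algorithm 1 are independent. Let $\tilde q=\bar zq^1+(1-\bar z)q^0$. Bayes' rule and (1) give
$$\mathbb E[z_t-\bar z\mid\omega,O_b]=s_0\,d(o_t)/\nu(o_t;\tilde q).$$
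Since $|U_0|\le1$, no clipping occurs. So $\psi_b/s_0$ is the average of $y_td(o_t)/\nu(o_t;\tilde q)$ over $n_0<t\le b$. Given $\omega$ and $O_{n_0}$, these terms are independent and bounded, with mean $\theta$. This proves (17) for $j=0$.

**Step 2: Take-up and leakage.** Fix a phase, and write $\Lambda=\Lambda_j$. Let $\hat M_t=\mathbb E[I\mid O_t]$, $\hat h_t=\mathbb E[h\mid O_t]$ and $\Gamma_t=\operatorname{Cov}(I,h\mid O_t)$. If a recommendation is sent in round $t$, then
$$N_t=\hat M_{t-1}+\frac{z_t\lambda\Gamma_{t-1}}{1+z_t\lambda\hat h_{t-1}}.$$
Since $\sqrt\Lambda\ge c\kappa$, it follows that
$$c\kappa\lambda|\Gamma_{t-1}|\le|w_t|\le C\kappa\lambda\le C\lambda\sqrt\Lambda.\tag{18}$$
In particular, $V\le(1+C\lambda^2)\Lambda\le2\Lambda$.

Given $(\omega,h,O_{t-1})$, the observation $o_t$ has law $\nu(\cdot;\tilde q_t)$. Here $\kappa\tilde q_t$ equals $\lambda hw_t/2$ plus a function of $O_{t-1}$. By Bayes' rule, the martingale $\psi_t$ thus has increments of size at most $C\lambda|w_t|$. Throughout the phase,
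$$\mathbb E\big[|\psi_t-\psi_{t'}|;\ \text{phase }j\text{ is reached}\big]\le C\lambda\sqrt\Lambda\le C\ell^{-2}s_j.\tag{19}$$

**Step 3: The next bit.** Given $(\omega,h,H_{t-1})$, the mean of $(z_t-\lambda h)y_t$ is $(1-\lambda^2)w_t\theta/2$. By the Azuma–Hoeffding inequality,
$$U_{j+1}=s_{j+1}\theta\,V/\Lambda+Z,\qquad\Pr[|Z|\ge v]\le2e^{-c\ell^2v^2}.\tag{20}$$
The first term has absolute value at most $\frac12$, since $s_{j+1}\le1$. So the expected absolute change caused by clipping is at most $Ce^{-c\ell^2}$, which is below $\lambda s_0$ for small $\kappa$.

Let $O$ be the public record at the end of the phase. Within the phase, $z_t$ affects later rounds only through $o_t$. So the recommendations of the phase are independent given $(\omega,h,O)$. As in Step 1,
$$\mathbb E[U_{j+1}\mid\omega,h,O]=\frac{s_{j+1}}\Lambda\sum_tw_t^2\,\frac{y_td(o_t)}{\nu(o_t;\tilde q_t)}.$$
By (1), the sum equals $\theta V$ plus a martingale. By (18), that martingale has second moment at most $C\,\mathbb E\sum_tw_t^4\le C\lambda^2\Lambda^2$. If the next phase is reached, then $|V-\Lambda|\le C\lambda^2\Lambda$. Averaging over $h$ and adding the clipping error proves (17) for $j+1$. This argument does not use (17) for $j$, so the constant in $\rho_{j+1}$ does not grow with $j$.

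**Step 4: The error probability.** Let $\mathcal A_t$ be the event that a recommendation is sent in round $t$ of phase $j$. It is determined by $O_{t-1}$. Since $\Gamma_{t-1}=\operatorname{Cov}(I,\psi_{t-1}\mid O_{t-1})$, inequality (2) gives
$$2\tau s_j\hat M_{t-1}(1-\hat M_{t-1})\le|\Gamma_{t-1}|+\mathbb E\big[|\psi_{t-1}-s_j\theta|\ \big|\ O_{t-1}\big].$$
The average of $|w_t|$ over the phase is at most $\sqrt{2\Lambda/n_*}\le C\kappa\lambda\ell^{-2}s_j$. Combining this with (17)–(19), some round $t$ of the phase satisfies
$$\mathbb E[\hat M_{t-1}(1-\hat M_{t-1});\mathcal A_t]\le C(\rho_j+\ell^{-2}).$$

If the algorithm returns at line 3 of this phase, then $\mathcal A_t$ occurred. Its conditional error probability is then at most $2\hat M(1-\hat M)$, evaluated at the end of the phase. The process $\hat M(1-\hat M)$ is a supermartingale. So the probability of a wrong return at line 3 of phase $j$ is at most $C(\rho_j+\ell^{-2})$.

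At line 5, the first term of (20) has the sign of $\theta$ and absolute value at least $\tau/2$. A wrong return there has probability at most $2e^{-c\ell^2}$. Summing over the at most $C\ell$ phases gives a total error probability of at most $C(b^{-1/2}+\ell^{-1})$. ∎
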